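# The Interaction Order of Optimal Regularizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularizers built from unlabeled data are usually very simple functions of a labeling. Pseudo-label penalties read one label at a time, and graph cuts and Laplacians read two. By contrast, the regularizers and priors with which Asilis, Devic, Dughmi, Sharan and Teng obtain optimal multiclass learners are unstructured tables. We ask how many labels must actually interact.

Say that a regularizer has *order* $r$ if it is a sum of terms that each read at most $r$ labels. For unrestricted label sets, we show that the order required is exactly the DS dimension $d$. Order $d$ loses nothing. Yet for every $d\ge2$, some class of dimension $d$ cannot be PAC learned at order $d-1$, even after adding an arbitrary local regularizer.

With $k<\infty$ labels, the threshold becomes a trade-off. Pairwise regularizers learn every class of finite dimension, and for large $d$ and $2\le r\le d/2$ the worst-case transductive sample complexity at order $r$ is $(k/\epsilon)^{\Theta(d/r)}$, up to a factor of $r^3$. For binary classes and pairwise regularizers, we determine the exponent of $1/\epsilon$ to be $d$ up to an additive constant.

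## 1 Introduction

Unlabeled data helps a learner by indicating which labelings are plausible. A common way to use it is to build a similarity graph on the datapoints and charge each labeling for the edges it cuts. Such a regularizer may depend on the unlabeled data in an elaborate way. Its dependence on the *labels* is elementary, since it is a sum over pairs.

Asilis et al. (2024a) showed that regularization from unlabeled data is a universal template for realizable multiclass learning. Given the training and test points, one can score their labelings so that the best labeling consistent with the training data is a nearly optimal predictor. They also derive an optimal Bayesian learner, whose prior is computed from the unlabeled points. Both constructions assign a separate number to each vertex of a one-inclusion graph, and neither indicates whether those numbers can resemble a regularizer used in practice. This leads to the following question.

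> *How many labels must a regularizer examine at a time in order to learn, and what is the cost of examining fewer?*

We call this number the *order* of the regularizer. For a prior, it is the size of the factors needed to write the prior as a Markov random field. The terms may depend on the unlabeled data in any way.

**Contributions.** We first show that for arbitrary label sets, the worst-case order equals the DS dimension $d$. Sufficiency follows quickly from a spanning lemma of Hanneke et al. (2026). Our contribution is necessity (Theorem 3.3): at order $d-1$, PAC learning can be impossible. This remains true when the regularizer is supplemented by an arbitrary function of the hypothesis, the test point and the sample size. It therefore strengthens Hou's (2026) impossibility theorem for local regularizers, which does not allow them any unlabeled data.

Our main result concerns $k<\infty$ labels (Theorem 4.1). Here order one fails but order two always learns. More generally, order $r$ has transductive sample complexity $(k/\epsilon)^{\Theta(d/r)}$, up to a factor of $r^3$. The regularizer behind the upper bound does not know which point is the test point, and once it is built, prediction requires no access to the hypothesis class.

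**Techniques and broad connections.** For the upper bound, we show that every class with small covers can be stored as approximate local minima of a low-order energy function. This is a worst-case storage theorem for higher-order Hopfield networks. If no such energy exists, duality gives a random hypothesis whose low-order moments are unchanged by certain label flips. We prove that this forces the Schatten norms of its tensor features to grow geometrically, while chaining shows that they cannot. The lower bounds hide more random bits in a class than a low-order regularizer has parameters, without increasing the DS dimension.

### 1.1 Related Work

The transductive model used here goes back to Haussler, Littlestone and Warmuth (1994). Daniely and Shalev-Shwartz (2014) introduced the DS dimension, and Brukhim et al. (2022) proved that it characterizes learnability. Every function on a class of VC dimension $d$ is a polynomial of degree $d$ (Frankl and Pach, 1983; Smolensky, 1997). Hanneke et al. (2026) proved the analogue for the DS dimension, and Pabbaraju (2026) used it to obtain transductive error $d/n$. These results concern exact representation of all functions. They do not say what lower degrees can achieve when only a good *ranking* is required.

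Asilis et al. (2024a,b) asked whether regularizers can dispense with unlabeled data. Jafar, Asilis and Dughmi (2025) answered negatively in the transductive model, using secret sharing, and Hou (2026) did so in the PAC model. Theorem 3.3 builds on Hou's tournament class and his use of cyclic triangles. The new ingredient is an encoding that also defeats all data-dependent terms of order below $d$.

Pairwise regularizers underlie graph-based transduction (Blum and Chawla, 2001; Zhu, Ghahramani and Lafferty, 2003). Error bounds for such methods typically take the graph as given (El-Yaniv and Pechyony, 2009). The low-crossing spanning paths of Chazelle and Welzl (1989) yield a graph-cut regularizer for every binary VC class, but the resulting exponent is governed by the dual VC dimension, which can be exponential in $d$.

The capacity of higher-order associative memories has been studied mostly for random patterns (Baldi and Venkatesh, 1987; Newman, 1988; Krotov and Hopfield, 2016). Lucas and Krotov (2026) consider learning such an energy from samples of a set of patterns. Our lower bounds use the sign-pattern counting familiar from that literature and from Cover (1965).

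## 2 Preliminaries

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$. For $v\in\mathcal Y^n$, we write $v|_T$ for its restriction to $T\subseteq[n]$, and $v^{i\to y}$ for the result of replacing its $i$th entry by $y$. Distances between labelings are Hamming distances. We use one consequence of Sauer's lemma twice.

**Fact 2.1.** *Given $M$ linear forms $\ell_j$ on a space of dimension at most $P$, there are at most $(M+1)^P$ sets of the form $\{j:\ell_j(f)<0\}$.*

### 2.2 Learning Theory

We study realizable learning of a class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ under the 0-1 loss. A **pseudo-cube** is a finite nonempty set of vectors such that, for each member and each coordinate, another member differs from it at exactly that coordinate. The **DS dimension** of $\mathcal H$ is the largest number of points on which its restriction contains a pseudo-cube. For two labels it is the VC dimension.

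A **transductive instance** consists of points $x_1,\dots,x_n$ and a hypothesis $h\in\mathcal H$. A learner's **transductive error** on it is the fraction of indices $i$ at which the learner mispredicts $h(x_i)$ when trained on the other $n-1$ labeled points. By the leave-one-out argument, a bound on this error over all instances also bounds the expected error from $n-1$ i.i.d. examples.

### 2.3 Regularizers and Their Order

**Definition 2.2** (Asilis et al., 2024a)**.** A **local unsupervised regularizer**, or simply a regularizer, is a function $\psi:\mathcal H\times\mathcal X^{<\omega}\times\mathcal X\to\mathbb R$. It **induces** a learner $\mathcal A$ if, for every realizable sample $S$ with unlabeled points $S_{\mathcal X}$ and every $x$,
$$\mathcal A(S)(x)\in\Big\{h(x):h\in\operatorname*{argmin}_{g\in\mathcal H\text{ consistent with }S}\psi(g,S_{\mathcal X},x)\Big\}.$$
It is **symmetric** if it depends on $(S_{\mathcal X},x)$ only through the multiset of these points. It is **size-based** if it depends on $S_{\mathcal X}$ only through its length.

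Thus a regularizer chooses among the hypotheses that fit the sample. This is how Asilis et al. (2024a) normalize their deterministic regularizers, and it is the definition in Asilis et al. (2024b), Jafar et al. (2025) and Hou (2026). Our lower bounds concern this convention.

**Definition 2.3.** A function $f$ on $V\subseteq\mathcal Y^n$ has **order $r$** if there are real functions $\phi_T$ with
$$f(v)=\sum_{T\subseteq[n],\ |T|\le r}\phi_T(v|_T)\qquad\text{for all }v\in V.$$
A regularizer has **order $r$** if for every sequence $S^+=(S_{\mathcal X},x)$ there is an order-$r$ function $f$ with $\psi(h,S_{\mathcal X},x)=f(h|_{S^+})$ for all $h$. A positive prior $\rho$ on $\mathcal H|_{S^+}$ has order $r$ if $-\log\rho$ does.

The order-$r$ functions on $[k]^n$ are spanned by products of at most $r$ indicators $\mathbf 1[v_i=y]$ with $y\ne k$. They therefore form a space of dimension at most $(nk)^r$.

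## 3 Arbitrary Label Sets

### 3.1 Optimal Learning at Order $d$

For finite $\mathcal Y$, the next lemma is due to Hanneke et al. (2026). We include a short proof that covers all label sets.

**Lemma 3.1.** *If $V\subseteq\mathcal Y^n$ has DS dimension at most $d$, then every function on $V$ has order $d$. If $|\mathcal Y|=k$, then $|V|\le\sum_{j\le d}\binom njk^j$.*

*Proof.* Take a vector space with basis $\{\mathbf e_{T,z}:|T|\le d,\ z\in\mathcal Y^T\}$, and let $a_v=\sum_{|T|\le d}\mathbf e_{T,v|_T}$. It suffices to show that the $a_v$ are linearly independent, since then any assignment $a_v\mapsto f(v)$ extends to a linear functional.

Suppose $\sum_vc_va_v=0$ is a nontrivial finite relation, and define the marginals $c_T(z)=\sum_{v:\,v|_T=z}c_v$. They vanish for $|T|\le d$ but not for $T=[n]$. Take a minimal $T$ with $c_T\ne0$. For each $i\in T$ we have $c_{T\setminus\{i\}}=0$, so every $z$ in the support of $c_T$ differs exactly at $i$ from another member of the support. The support is thus a pseudo-cube in $V|_T$ with $|T|>d$, a contradiction. ∎

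**Corollary 3.2.** *Let $\mathcal H$ have DS dimension $d$. Every regularizer that depends on $h$ only through $h|_{S^+}$, and every positive prior on $\mathcal H|_{S^+}$, has order $d$. In particular, an order-$d$ regularizer attains the optimal transductive error among deterministic learners.*

*Proof.* The first claim is Lemma 3.1. For the second, take an optimal deterministic learner $\mathcal A$. We may assume that it always predicts the label of some consistent hypothesis. Let $\psi(h,S_{\mathcal X},x)$ be $0$ if $\mathcal A$ predicts $h(x)$ when trained on $S_{\mathcal X}$ labeled by $h$, and $1$ otherwise. Every learner induced by $\psi$ agrees with $\mathcal A$ on realizable samples. ∎

### 3.2 Impossibility at Order $d-1$

Lowering the order by one can make learning impossible. This holds even if we add a term that sees the entire hypothesis but none of the training points, such as a norm or a description length.

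**Theorem 3.3.** *For every $d\ge2$ there is a countable class $\mathcal H$ of DS dimension $d$ with the following property. Let $\psi=\psi_0+\psi_1$, where $\psi_0$ is any size-based regularizer and $\psi_1$ has order $d-1$. Then $\psi$ induces a learner which, for every $n\ge\max(d,3)$, has expected error at least $1/(96e)$ on samples of size $n$ from some realizable distribution. In particular, this learner is not a PAC learner.*

*Proof sketch.* The full proof is in Appendix A. Hou's class contains many triples of learning problems whose requirements on $\psi_0$ form a cycle. Summing around the cycle cancels $\psi_0$ and leaves one linear inequality on $\psi_1$.

We take $q^d$ copies of the class, tag each copy with a Reed–Solomon codeword, and permute its labels randomly at each point. Any $d$ tags identify the copy, so the DS dimension is at most $d$. A fixed $\psi_1$ violates each copy's inequality independently with probability at least $1/3$. As $\psi_1$ has only $O(q^{d-1})$ relevant parameters, no choice of it can do much better. ∎

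## 4 Finite Label Sets

Order one is insufficient even for two labels. Consider the binary strings within distance one of $0^n$ or $1^n$, which have VC dimension at most $3$. An order-one regularizer ranks the two labels of the test point without regard to the training labels. With fixed tie-breaking, it therefore has error at least $1/2$ on $0^n$ or on $1^n$.

From order two onward, the picture changes. Let $m_r(d,k,\epsilon)$ be the least $m\ge1$ with the following property: every class with $k$ labels and DS dimension at most $d$ has an order-$r$ regularizer whose induced learners all have transductive error below $\epsilon$ on all instances with at least $m$ points.

**Theorem 4.1.** *There is an absolute constant $C$ such that the following hold for all $k\ge2$, $2\le r\le d$ and $0<\epsilon\le1/16$.*

1. *$m_r(d,k,\epsilon)\le r^3(k/\epsilon)^{Cd/r}$.*
2. *If $d\ge100$ and $r\le d/2$, then $m_r(d,k,\epsilon)\ge(k/\epsilon)^{d/(8r)}$.*
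3. *For two labels and $d\ge12$,*
$$\Omega_d\Big(\epsilon^{-\frac{d-11}{r-1}}\Big)\ \le\ m_r(d,2,\epsilon)\ \le\ O_d\Big(\epsilon^{-\frac{2(d+1)}{\lfloor r/2\rfloor+1}-4}\Big).$$
*In particular, for $r=2$ the exponent lies between $d-11$ and $d+5$.*

*The upper bounds are attained by symmetric regularizers.*

Appendix D derives the theorem from the two propositions below.

### 4.1 Storing a Class in a Low-order Energy

Given $f:[k]^n\to\mathbb R$, call coordinate $i$ **unstable** at $v$ if $f(v^{i\to y})\le f(v)$ for some $y\ne v_i$. When the ground truth is $v$, a learner that minimizes $f$ can err only at unstable coordinates. This is so even if it ignores the class and minimizes over all $k$ labels.

Say that $V\subseteq[k]^n$ has **$(A,D)$-covers** if, for every $\eta\in(0,1/2]$, there is a subset of $V$ of size at most $(A/\eta)^D$ within distance $\eta n$ of each member of $V$.

**Proposition 4.2.** *Let $V\subseteq[k]^n$ have $(A,D)$-covers, where $k\ge2$, $A\ge1$ and $D>0$. Let $s$ and $t\le n$ be positive integers, and let $\Delta\ge s$ satisfy $\Delta>D$. Put $\theta=t/n$ and $\lambda=D/\Delta$. Suppose that*
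$$t\ge40s^2\ln(nk)\qquad\text{and}\qquad n>\frac{2^{11}sk^3}{\theta^4}\left(\frac{2^{10}A}{(1-\lambda)^2\,\theta}\right)^{2\Delta/(s+1)}.\tag{1}$$
*Then there is a function $f:[k]^n\to\mathbb R$ of order $2s$ with fewer than $t$ unstable coordinates at every $v\in V$.*

*Proof sketch.* The full proof is in Appendix B. If $f$ does not exist, there is a random $v\in V$, together with $t$ label flips, such that performing one of the flips at random preserves all statistics of order $2s$. Split the coordinates into $s$ blocks, and take tensor products of the blocks' one-hot encodings. The flips point in many orthogonal directions, yet they preserve second moments. Each new tensor factor must therefore spread out the spectrum of the second-moment matrix.

On the other hand, expand every factor along a chain of covers. A term with several fine-scale factors is small, and a term with few lies in a subspace of low dimension. A suitable Schatten norm makes these two conclusions contradict each other. ∎

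### 4.2 A Matching Lower Bound

**Proposition 4.3.** *Let $k,r\ge2$, $d\ge12$, $0<\epsilon\le1/4$ and $q=(k-1)/(2\epsilon)$. Suppose that*
$$8d^5(nk)^{r-1}\le q^{d-11}.\tag{2}$$
*Then there is a class on $n$ points, with $k$ labels and DS dimension at most $d$, for which every order-$r$ regularizer induces a learner with transductive error at least $\epsilon$ on some instance of size $n$.*

*Proof sketch.* The full proof is in Appendix C. Take about $q^{d-9}$ sparse random words, together with all labelings at distance one from them. A large pseudo-cube would require too many of the words to nearly agree. When the truth is one of the words, every test label is consistent, so the regularizer must predict that label unaided. It has too few parameters to do so. ∎

**Discussion.** The results carry over to Bayesian learners that sample from the posterior of $\rho\propto e^{-\psi}$. For the upper bound, multiply $f$ by a large constant. For the lower bounds, in each situation that the proofs count as an error, the truth is the only consistent hypothesis with the correct label, and a competitor has at least as much prior mass. Sampling then errs with probability at least $1/2$, so the error bounds lose only a factor of two.

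## 5 Conclusion

The DS dimension is the number of labels that a universal regularizer must examine jointly. At any lower order, learning can fail when labels are unrestricted. With finitely many labels, pairwise interactions always suffice, but the exponent of the worst-case sample complexity is proportional to $d/r$. A bound polynomial in $d$ and $1/\epsilon$ therefore requires order $\Omega(d)$, and any fixed fraction of $d$ is enough.

We have not determined the constant in the exponent. For binary classes with $1\ll r\ll d$, our bounds differ by a factor of about four. The dependence on $k$ when $r$ is close to $d$ also remains open. Finally, it would be interesting to know whether penalties that may outweigh training errors can lower the required order.

### Appendix Organization

Appendices A, B and C prove Theorem 3.3, Proposition 4.2 and Proposition 4.3, and can be read independently. Appendix D deduces Theorem 4.1.

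## A Proof of Theorem 3.3

### A.1 The Class

The class has one finite block for each $n\ge\max(d,3)$. Different blocks use disjoint points and disjoint labels.

Fix $n$ and let $Q=2^n+2$. The points of the block are the tournaments on $[Q]$. For a tournament $x$ and an unordered pair $p\subseteq[Q]$, let $\operatorname{head}_x(p)$ be the endpoint toward which $x$ directs $p$. Let $q$ be a large prime, chosen below, and identify the tournaments with distinct elements of $\mathbb F_q$.

For each of the $q^d$ polynomials $c$ of degree less than $d$ over $\mathbb F_q$, and each tournament $x$, we will choose a permutation $\pi_{c,x}$ of $[Q]$. The hypotheses of the block are
$$h_{c,p}(x)=\big(c(x),\ \pi_{c,x}(\operatorname{head}_x(p))\big).$$
Outside its block, each hypothesis outputs a private label used by no other hypothesis.

**The DS dimension is at most $d$.** Suppose there is a pseudo-cube on more than $d$ points, which are necessarily distinct. Let $h$ realize one of its members. For each of the points, some hypothesis $g\ne h$ agrees with $h$ at all the others. Hence all the points lie in the block of $h$, and so does each such $g$.

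Write $h=h_{c,p}$. Agreement at $d$ points forces $g=h_{c,p'}$ with $p'\ne p$. Wherever $g$ and $h$ agree, $\operatorname{head}_x(p)$ is the unique common vertex of $p$ and $p'$. So $\operatorname{head}_x(p)$ is constant once any one point is omitted. As there are at least three points, it is constant on all of them. The same reasoning applies to $g$. Then $g$ and $h$ agree on all the points, a contradiction.

Once the error bound is proved, Corollary 3.2 shows that the dimension is exactly $d$, since otherwise order $d-1$ would learn the class.

### A.2 Reduction to Triangles

Any label identifies its block, so a nonempty realizable sample has finitely many consistent hypotheses. Let $\mathcal A$ be the learner induced by $\psi$ that breaks ties by a fixed enumeration of $\mathcal H$.

Fix $n$. Choose $c$ and an ordered pair $(u,v)$ of distinct vertices uniformly. Consider the uniform distribution on tournaments containing the arc $u\to v$, labeled by $h_{c,uv}$. Draw $n$ training points and a test point $x$. We bound from below the probability that $\mathcal A$ errs.

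Say that $w$ *survives at $v$* if $w\to v$ in every training tournament. Let $E$ be the event that exactly one vertex $w\ne u$ survives at $v$, and that $x$ contains the arcs $v\to w$ and $w\to u$. Then
$$\Pr(E)=\tfrac14(Q-2)2^{-n}(1-2^{-n})^{Q-3}=\tfrac14(1-2^{-n})^{2^n-1}\ge\frac1{4e}.$$
Conditionally on $E$, the tuple $(c,u,v,w)$ is uniform. Given this tuple, $x$ is uniform among tournaments containing the cycle $u\to v\to w\to u$. Independently, the training sequence $\mathbf x^v$ is uniform among sequences whose survivors at $v$ are exactly $u$ and $w$.

Draw $\mathbf x^u$ and $\mathbf x^w$ independently in the same way, so that in each case the survivors are the other two vertices of the triangle. This gives three prediction problems with the same test point.

| Training points | Truth | Competitor |
|---|---|---|
| $\mathbf x^u$ | $h_{c,wu}$ | $h_{c,uv}$ |
| $\mathbf x^v$ | $h_{c,uv}$ | $h_{c,vw}$ |
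| $\mathbf x^w$ | $h_{c,vw}$ | $h_{c,wu}$ |

By cyclic symmetry the three problems have the same law. Therefore
$$\Pr(\mathcal A\text{ errs})\ge\frac1{12e}\Pr(\mathcal A\text{ errs on at least one of the three}).\tag{3}$$

Call the configuration $(u,v,w,x,\mathbf x^u,\mathbf x^v,\mathbf x^w)$ *good* if its $3n+1$ tournaments are distinct. The configuration is independent of $c$. All arcs avoiding $u,v,w$ are independent and uniform, so it is good with probability at least
$$1-\binom{3n+1}{2}2^{-\binom{Q-3}{2}}\ge\frac12.$$
In a good configuration, the $n\ge d$ training labels determine $c$. The consistent hypotheses in each problem are then exactly the truth and the competitor, and these disagree at $x$.

### A.3 Choosing the Permutations

**Lemma A.1.** *For $q$ sufficiently large, the permutations can be chosen so that the following holds for every $\psi$ as in the theorem and every good configuration. For at least a quarter of the polynomials $c$, the learner $\mathcal A$ errs on one of the three problems.*

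*Proof.* Choose the permutations independently and uniformly. Fix a good configuration, and condition on all $\pi_{c,x'}$ with $x'\ne x$. This fixes the training labels of the three problems for every $c$.

For $z\in\{u,v,w\}$, the term $\psi_1(\cdot,\mathbf x^z,x)$ is given by an order-$(d-1)$ function $f_z$ of $n+1$ labels from an alphabet of size $qQ$. It does not depend on $c$. The triple $(f_u,f_v,f_w)$ lies in a space of dimension at most
$$P=3\big((n+1)qQ\big)^{d-1}.$$
Let $\phi_z(c,a)$ be the value of $f_z$ on the training labels of problem $z$ followed by the test label $(c(x),a)$. Define
$$\Gamma_c(a_1,a_2,a_3)=\phi_u(c,a_1)-\phi_u(c,a_2)+\phi_v(c,a_2)-\phi_v(c,a_3)+\phi_w(c,a_3)-\phi_w(c,a_1).$$

Suppose $\mathcal A$ is correct on all three problems for $c$. In each, the truth has $\psi$-value at most that of the competitor. The three comparisons cannot all be ties, because the tie-breaking order has no cycle. When we add them, $\psi_0$ cancels, as the problems share $n$ and $x$. We obtain
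$$\Gamma_c\big(\pi_{c,x}(u),\pi_{c,x}(v),\pi_{c,x}(w)\big)<0.\tag{4}$$

The values of $\Gamma_c$ on the three cyclic shifts of any triple sum to zero. So for fixed $(f_u,f_v,f_w)$, the events (4) each have probability at most $2/3$, and they are independent across $c$. By Hoeffding's inequality, more than three quarters of them occur with probability at most $\exp(-q^d/72)$.

These events depend on $(f_u,f_v,f_w)$ only through the signs of at most $q^dQ^3$ linear forms $\Gamma_c(a_1,a_2,a_3)$. By Fact 2.1, the probability that *some* triple of functions satisfies (4) for more than three quarters of the $c$ is at most
$$(q^dQ^3+1)^P\exp(-q^d/72)=\exp\big(O_{n,d}(q^{d-1}\log q)-q^d/72\big).$$
This tends to zero as $q\to\infty$. The number of configurations does not depend on $q$, so a union bound completes the proof. ∎

By (3) and Lemma A.1, the error probability is at least $\frac1{12e}\cdot\frac12\cdot\frac14=\frac1{96e}$. Some fixed $(c,u,v)$ attains at least this average, which proves Theorem 3.3. ∎

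## B Proof of Proposition 4.2

Throughout, let $\beta=s/\Delta\in(0,1]$ and $\alpha=1/(1+\beta)\in[1/2,1)$.

### B.1 A Norm on Random Vectors

Let $\|M\|_p$ denote the $\ell_p$ norm, or quasi-norm, of the singular values of $M$. We use the following standard facts (see Bhatia, 1997).

- **(M1)** On positive semidefinite matrices, $\|M+M'\|_\alpha\ge\|M\|_\alpha+\|M'\|_\alpha$.
- **(M2)** For all matrices, $\|M+M'\|_\alpha^\alpha\le\|M\|_\alpha^\alpha+\|M'\|_\alpha^\alpha$ and $\|MM'\|_\alpha\le\|M\|_{2\alpha}\|M'\|_{2\alpha}$.
- **(M3)** If $0\prec M\preceq M'$, then $M^{\alpha-1}\succeq M'^{\,\alpha-1}$.
- **(M4)** If a linear map $\Lambda$ preserves positive semidefiniteness, the identity and the trace, then $\|\Lambda(M)\|_\alpha\ge\|M\|_\alpha$ for $M\succeq0$.

The last holds because the spectrum of $\Lambda(M)$ is a doubly stochastic image of that of $M$.

For a random vector $X$ on a finite probability space $(\Omega,\mu)$, let $M_X$ be the matrix with columns $\sqrt{\mu(\omega)}X(\omega)$. Define
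$$\|X\|_\star=\|M_X\|_{2\alpha}=\big\|\mathbb E\,XX^\top\big\|_\alpha^{1/2}.$$
This is a norm because $2\alpha\ge1$. Vector norms without a subscript are Euclidean.

**Lemma B.1.** *Let $X$ and $U$ be random vectors on $\Omega$.*

1. *If $X$ takes values in a subspace of dimension at most $R$, then $\|X\|_\star^2\le R^\beta\,\mathbb E\|X\|^2$.*
2. *If $U$ has at most $L$ coordinates and $\|U\|^2\le c$ always, then $\|U\otimes X\|_\star^2\le cL^\beta\|X\|_\star^2$.*
3. *If $\|U\|^2=c>0$ always, then $\|U\otimes X\|_\star^2\ge c\|X\|_\star^2$.*
4. *If every outcome lies in at least $w$ of finitely many events $E_i$, then $\sum_i\|\mathbf 1_{E_i}X\|_\star^{2\alpha}\ge w\|X\|_\star^{2\alpha}$.*

*Proof.* Let $\Sigma=\mathbb E\,XX^\top$. Part 1 is Hölder's inequality for the eigenvalues of $\Sigma$.

For part 2, the diagonal blocks of $\mathbb E[UU^\top\otimes XX^\top]$ are $\Sigma_j=\mathbb E[U_j^2XX^\top]$, and $\sum_j\Sigma_j\preceq c\Sigma$. Deleting the other blocks is a map as in (M4). By Hölder's inequality and (M1),
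$$\|U\otimes X\|_\star^2\le\Big(\sum_j\|\Sigma_j\|_\alpha^\alpha\Big)^{1/\alpha}\le L^\beta\sum_j\|\Sigma_j\|_\alpha\le cL^\beta\|\Sigma\|_\alpha.$$

For part 3, the matrix $M_{U\otimes X}^\top M_{U\otimes X}$ is $c$ times the entrywise product of $M_X^\top M_X$ with a Gram matrix of unit vectors. Entrywise multiplication by such a Gram matrix is a map as in (M4).

For part 4, let $\Sigma_i=\mathbb E[\mathbf 1_{E_i}XX^\top]$. Then $\Sigma_i\preceq\Sigma$ and $\sum_i\Sigma_i\succeq w\Sigma$. For $\xi>0$, (M3) gives
$$\sum_i\operatorname{Tr}\Sigma_i^\alpha\ge\sum_i\operatorname{Tr}\Sigma_i(\Sigma_i+\xi\,\mathrm{Id})^{\alpha-1}\ge\sum_i\operatorname{Tr}\Sigma_i(\Sigma+\xi\,\mathrm{Id})^{\alpha-1}\ge w\operatorname{Tr}\Sigma(\Sigma+\xi\,\mathrm{Id})^{\alpha-1}.$$
Let $\xi\to0$. ∎

### B.2 The Dual Distribution

Suppose that the conclusion of Proposition 4.2 fails. Consider triples $\omega=(v,I,y)$, where $v\in V$, the set $I\subseteq[n]$ has size $t$, and $y_i\ne v_i$ is a label for each $i\in I$. Each triple defines a linear form on order-$2s$ functions,
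$$\ell_\omega(f)=\sum_{i\in I}\big(f(v^{i\to y_i})-f(v)\big).$$
A function with $\ell_\omega(f)>0$ for all $\omega$ would have fewer than $t$ unstable coordinates at every $v$. So there is none, and by the separating hyperplane theorem $0$ lies in the convex hull of the $\ell_\omega$. By Carathéodory's theorem, there is a distribution $\mu$ on at most $(nk)^{2s}+1$ triples such that
$$\mathbb E_\mu\sum_{i\in I}\big(f(v^{i\to y_i})-f(v)\big)=0\qquad\text{for every }f\text{ of order }2s.\tag{5}$$
All random vectors below are defined on this probability space.

Put $\nu=n/s$, $w=\theta\nu/2$ and $L=2k\nu$. There is a partition of $[n]$ into blocks $B_1,\dots,B_s$ such that, for every $b$ and every $I$ in the support of $\mu$,
$$w\le|I\cap B_b|\le4w\qquad\text{and}\qquad|B_b|\le2\nu.\tag{6}$$
Indeed, assign coordinates to blocks independently and uniformly. By the Chernoff bounds and the first condition in (1), the probability that (6) fails is at most
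$$2s\big((nk)^{2s}+2\big)e^{-t/(8s)}\le4s(nk)^{-3s}<1.$$

Let $u_b(v)=\sum_{i\in B_b}\mathbf e_{i,v_i}\in\mathbb R^{B_b\times[k]}$ be the one-hot encoding of block $b$. It has at most $L$ coordinates. For $J\subseteq[s]$, define
$$X_J=\bigotimes_{b\in J}u_b(v),\qquad a_J=\|X_J\|_\star>0,$$
with $X_\emptyset=1$ and $a_\emptyset=1$. We bound $a_{[s]}$ from both sides.

### B.3 Each Factor Spreads the Spectrum

**Lemma B.2.** $\displaystyle a_{[s]}^{2/s}\ge\frac{\theta\nu}{16}\left(\frac{\theta^2\nu}{32k}\right)^\beta.$

*Proof.* Fix a nonempty $J$. For $i\in I$, let $\delta_i=\mathbf e_{i,y_i}-\mathbf e_{i,v_i}$, so that $\|\delta_i\|^2=2$. For $i\notin I$, define $\delta_i$ in the same way using an arbitrary $y_i\ne v_i$.

If $i\in B_b$ with $b\in J$, then changing $v_i$ to $y_i$ adds $W_i=\delta_i\otimes X_{J\setminus b}$ to $X_J$, where $\delta_i$ occupies the tensor position of $b$. Changes in other blocks have no effect. Define
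$$G_b=\mathbb E\sum_{i\in I\cap B_b}W_iW_i^\top,\qquad Z=\sum_{b\in J}\ \sum_{i\in I\cap B_b}W_i.$$
Each entry of $X_JX_J^\top$ depends on at most $2s$ coordinates of $v$. Applying (5) to every entry gives
$$\sum_{b\in J}G_b=-\mathbb E\big[ZX_J^\top+X_JZ^\top\big].\tag{7}$$

We first bound the left side from below. For different $i\in B_b$, the vectors $W_i$ lie in fixed, mutually orthogonal subspaces. Hence $G_b$ is a direct sum over $i\in B_b$. Parts 3 and 4 of Lemma B.1, together with (6), give
$$\|G_b\|_\alpha^\alpha=\sum_{i\in B_b}\big\|\delta_i\otimes\mathbf 1_{i\in I}X_{J\setminus b}\big\|_\star^{2\alpha}\ge2^\alpha w\,a_{J\setminus b}^{2\alpha}.$$
By (M1), the left side of (7) has $\|\cdot\|_\alpha$ at least $2w^{1+\beta}\sum_{b\in J}a_{J\setminus b}^2$.

For the right side, the vector $\sum_{i\in I\cap B_b}\delta_i$ has squared length at most $8w$. The triangle inequality and part 2 of Lemma B.1 give
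$$\|Z\|_\star\le\sqrt{8wL^\beta}\,\sum_{b\in J}a_{J\setminus b}.$$
Since $\mathbb E[ZX_J^\top]=M_ZM_{X_J}^\top$, fact (M2) bounds $\|\cdot\|_\alpha$ of the right side of (7) by $2^{1+\beta}\|Z\|_\star\,a_J$. Therefore
$$2w^{1+\beta}\sum_{b\in J}a_{J\setminus b}^2\le2^{1+\beta}\sqrt{8wL^\beta}\;a_J\sum_{b\in J}a_{J\setminus b}.$$
Using $\sum_ba_{J\setminus b}^2\ge(\min_ba_{J\setminus b})\sum_ba_{J\setminus b}$, we conclude that
$$a_J^2\ge\frac w8\left(\frac{w^2}{4L}\right)^\beta\min_{b\in J}a_{J\setminus b}^2.$$
Induct on $|J|$ and substitute the values of $w$ and $L$. ∎

### B.4 Chaining Limits the Spread

**Lemma B.3.** $\displaystyle a_{[s]}^{2/s}\le\frac{64A\nu}{(1-\lambda)^2}\,L^{(s-1)/(2\Delta)}.$

*Proof.* Choose $l^*$ with $2^{l^*}>n$. For $1\le l\le l^*$, let $C_l\subseteq V$ be a cover of radius $2^{-l}n$ and size at most $(A2^l)^D$. Necessarily $C_{l^*}=V$. Set $g_{l^*}=v$. For $l<l^*$, let $g_l$ be a nearest point of $C_l$ to $g_{l+1}$, chosen by a fixed rule. Thus $g_l$ determines $g_1,\dots,g_{l-1}$.

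Define $Y_{b,0}=u_b(g_1)$, and $Y_{b,l}=u_b(g_{l+1})-u_b(g_l)$ for $1\le l<l^*$. Then
$$u_b(v)=\sum_lY_{b,l}\qquad\text{and}\qquad\sum_b\|Y_{b,l}\|^2\le2n\,2^{-l}.\tag{8}$$
Hence $X_{[s]}=\sum_{\mathbf l}Y_{\mathbf l}$, where $\mathbf l=(l_1,\dots,l_s)$ and $Y_{\mathbf l}=\bigotimes_bY_{b,l_b}$. Write $|\mathbf l|=\sum_bl_b$.

Fix $\mathbf l$ and sort its entries as $l_{(1)}\ge\dots\ge l_{(s)}$. Let $R$ be the dimension of the span of the values of $Y_{\mathbf l}$. For any $j\in[s]$, set aside the $j-1$ factors with the largest levels. Each of them lies in a space of dimension at most $L$, and all remaining factors are determined by $g_{l_{(j)}+1}$. Therefore
$$R\le L^{j-1}\big(2A\,2^{l_{(j)}}\big)^D\qquad\text{for every }j\in[s].$$
Multiply these $s$ bounds and raise the product to the power $1/\Delta$. This gives
$$R^\beta\le K^s\,2^{\lambda|\mathbf l|},\qquad\text{where }K=2A\,L^{(s-1)/(2\Delta)}.$$

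Let $\tau=(1-\lambda)/2$ and $\sigma=\sum_{l\ge0}2^{-\tau l}\le4/(1-\lambda)$. The triangle inequality, Cauchy–Schwarz and part 1 of Lemma B.1 give
$$a_{[s]}^2\le\sigma^s\sum_{\mathbf l}2^{\tau|\mathbf l|}\|Y_{\mathbf l}\|_\star^2\le(\sigma K)^s\;\mathbb E\prod_{b=1}^s\Big(\sum_l2^{(\tau+\lambda)l}\|Y_{b,l}\|^2\Big).$$
Since $\tau+\lambda-1=-\tau$, inequality (8) shows that the $s$ factors in the product sum to at most $2n\sigma$. By the AM–GM inequality, their product is at most $(2\nu\sigma)^s$. Thus $a_{[s]}^{2/s}\le2\nu\sigma^2K$, as claimed. ∎

Combining Lemmas B.2 and B.3 and raising to the power $2\Delta$, we obtain
$$\nu^{s+1}\le\left(\frac{2^{10}A}{(1-\lambda)^2\theta}\right)^{2\Delta}\left(\frac{32k}{\theta^2}\right)^{2s}(2k)^{s-1}.$$
The $(s+1)$th root of the last two factors is at most $2^{11}k^3/\theta^4$. As $n=s\nu$, this contradicts the second condition in (1) and proves Proposition 4.2. ∎

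## C Proof of Proposition 4.3

Name the labels $0,\dots,k-1$. Note that $q\ge k$ and $\epsilon q\ge k/4$. Let $N=\lfloor12q^{d-9}/d^4\rfloor$. Condition (2) gives
$$nk\le q^d\qquad\text{and}\qquad48dq^2(nk)^{r-1}\le N\le q^{d-9}.$$
Draw words $c_1,\dots,c_N$ of length $n$ with independent entries. Each entry equals each nonzero label with probability $1/q$, and equals $0$ with the remaining probability $1-2\epsilon$. Let $\mathcal H$ consist of all labelings of $[n]$ within distance one of some $c_j$. We show that each of the two required properties fails with probability at most $1/4$.

**The DS dimension.** If the dimension exceeds $d$, there is a pseudo-cube on a set $T$ of $d+1$ coordinates, since projections of pseudo-cubes are pseudo-cubes. By changing zero entries one at a time, we find a member $z$ with no zero entry.

For every three-element set $F\subseteq T$, some member differs from $z$ exactly on $F$. That member is within distance one of some $c_j|_T$. The set $F_j$ on which $c_j|_T$ differs from $z$ then satisfies $|F\triangle F_j|\le1$, so $|F_j|\le4$. A single $j$ serves at most $d-1$ sets $F$. Hence at least
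$$\binom{d+1}3\Big/(d-1)=\frac{d(d+1)}6$$
of the words agree with $z$ on at least $d-3$ coordinates of $T$.

For fixed $(T,z)$, the expected number of such words is at most
$$N\binom{d+1}4q^{-(d-3)}\le\tfrac12q^{-6}.$$
The words are independent, so at least $M$ of them qualify with probability at most $(q^{-6}/2)^M$. Take $M=\lceil d(d+1)/6\rceil$. There are at most $(nk)^{d+1}\le q^{d(d+1)}$ pairs $(T,z)$, so the dimension exceeds $d$ with probability at most $2^{-M}\le1/4$.

**The error.** Consider the instance with points $1,\dots,n$ and ground truth $c_j$. At test point $i$, all $k$ labels are consistent with the training data. An order-$r$ regularizer supplies an order-$r$ function $f_i$, which does not depend on $j$. One learner that it induces predicts the least $y$ minimizing $f_i(c_j^{i\to y})$.

Fix $i$ and condition on all entries of the words outside coordinate $i$. Only the terms of $f_i$ that involve $i$ affect the predictions. For each $y$, these terms form an order-$(r-1)$ function of the other coordinates, so together they range over a space of dimension at most $P=k(nk)^{r-1}$. The $N$ predictions are determined by the signs of at most $Nk^2$ linear forms on this space. By Fact 2.1, at most $(Nk^2+1)^P\le q^{dP}$ prediction vectors can occur.

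A fixed prediction vector is wrong about each entry $c_j(i)$ independently with probability at least $2\epsilon$. By the Chernoff bound, it makes fewer than $\epsilon N$ mistakes with probability at most $e^{-\epsilon N/4}$. Moreover,
$$\epsilon N/4\ge3dqP\ge\ln\big(4nq^{dP}\big).$$
Take a union bound over prediction vectors and over $i$. With probability at least $3/4$, for every $i$ and every $f_i$, at least $\epsilon N$ of the words are mispredicted at $i$. Averaging over $j$, some ground truth $c_j$ has transductive error at least $\epsilon$. ∎

## D Proof of Theorem 4.1

The first part of the next lemma is the sampling argument of Dudley (1978).

**Lemma D.1.** *Let $V\subseteq[k]^n$ have DS dimension at most $d$, where $d\ge1$. Then $V$ has $(6k,2d)$-covers. If $k=2$, it has $(30,d)$-covers.*

*Proof.* A maximal subset with pairwise distances exceeding $\eta n$ is a cover. Let $M$ be its size, and assume $M\ge2$. With positive probability, $\lceil2\ln M/\eta\rceil$ random coordinates distinguish all of its members. Applying Lemma 3.1 to these coordinates and writing $z=M^{1/d}$, we get
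$$z\le ek\Big(1+\frac{2\ln z}\eta\Big)\le\frac{2ek\sqrt z}\eta,$$
where we used $1+2\ln z\le2\sqrt z$. Hence $M\le(6k/\eta)^{2d}$.

For $k=2$, the packing bound of Haussler (1995) states that $M\le e(d+1)(2e/\eta)^d$, which is at most $(30/\eta)^d$. ∎

**Upper bounds.** For each multiset of $n$ points, fix an ordering and let $V$ be the restriction of $\mathcal H$ to it. Apply Proposition 4.2 with $s=\lfloor r/2\rfloor$ and $t=\lceil\epsilon n\rceil$, so that $\theta\ge\epsilon$. Whenever (1) holds, the resulting functions define a symmetric regularizer of order $r$. Its induced learners have error at most $(t-1)/n<\epsilon$.

Since $\ln x\le3x^{1/3}$, the first condition in (1) holds once $n\ge s^3k^{1/2}(120/\epsilon)^{3/2}$.

For part 1, take $A=6k$, $D=2d$ and $\Delta=4d$. The second condition in (1) holds once
$$n>2^{11}sk^3\epsilon^{-4}\big(2^{15}k/\epsilon\big)^{16d/r}.$$
As $d/r\ge1$ and $k/\epsilon\ge32$, both thresholds are at most $r^3(k/\epsilon)^{Cd/r}$ for an absolute constant $C$.

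For part 3, take $A=30$, $D=d$ and $\Delta=d+1$. Both conditions hold once $n\ge C_d\,\epsilon^{-2(d+1)/(s+1)-4}$, for a constant $C_d$ depending only on $d$.

**Lower bounds.** With $q=(k-1)/(2\epsilon)$, Proposition 4.3 gives
$$m_r(d,k,\epsilon)\ge\frac1k\left(\frac{q^{d-11}}{8d^5}\right)^{1/(r-1)}.$$
For $k=2$, this is the lower bound in part 3.

For part 2, the assumption $\epsilon\le1/16$ gives $q\ge\max\{8,\ k,\ \sqrt{k/\epsilon}\}$, and $d\ge100$ gives $8d^5\le8^{d/4-11}$. Using $r\le d/2$, we conclude that
$$m_r(d,k,\epsilon)\ge q^{3d/(4r)-1}\ge q^{d/(4r)}\ge(k/\epsilon)^{d/(8r)}.\qquad∎$$
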